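# Linear Convergence of Compressed Edge-Consensus Learning: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Communication Compressed Edge-Consensus Learning (C-ECL) saves communication in decentralized learning by compressing the increments of its dual variables. Takezawa, Niwa, and Yamada stated a linear convergence rate for it that depends on the network only through the node degrees. However, that theorem is false, so it cannot be proved at full strength. In this work, we show that it holds for two nodes and fails on every larger connected graph. The iterates can even diverge under its hypotheses. We then prove a corrected theorem under the same standing assumptions, with different parameter conditions and a different rate. The proof uses one Lyapunov function and textbook inequalities. Moreover, for random sparsification, we prove linear convergence at every compression level, including the Peaceman-Rachford case.

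## 1 Introduction

In decentralized learning, the nodes of a network train a common model while keeping their data local. The Edge-Consensus Learning (ECL) [8] does this by applying an operator splitting method to a dual problem. Each of its messages is as large as the model, which led Takezawa et al. [13] to introduce a compressed variant, the C-ECL. Their main theorem asserts an explicit linear rate for smooth and strongly convex losses.

However, their proof treats the dual objective as strongly convex, which it is not once a node has two neighbors. The statement itself also fails. On a triangle, it predicts that the second iterate is exactly optimal, and a direct computation shows otherwise.

In this work, we therefore do not prove the theorem as stated. We prove the following instead.

- The stated theorem holds on a connected graph if and only if the graph has two nodes (Theorem 1).
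- For general compression operators, the C-ECL converges linearly under corrected conditions, at an explicit rate that involves the algebraic connectivity (Theorem 2).
- For independent random sparsification, no threshold on the compression level is needed (Theorem 3).

Examples on rings show that the rate and the range of the relaxation parameter both had to change, and that the new compression threshold is asymptotically sharp. We use no lemma of [13] and no convergence theorem for splitting methods. All references to [13] are to the arXiv version of May 2022.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $I$ for the identity.

## 2 Related Work

In this section, we fix the problem, recall the ECL, and review the analyses closest to ours.

### 2.1 Decentralized Learning

Let $G$ be a connected undirected graph on the nodes $1,\dots,N$, where $N\ge2$, with edge set $\mathcal E$. Node $i$ has neighbor set $\mathcal N_i$ and loss $f_i:\mathbb R^d\to\mathbb R$. The smallest and largest degrees are $N_{\min}$ and $N_{\max}$. For $j\in\mathcal N_i$, set $A_{i|j}=I$ if $i<j$ and $A_{i|j}=-I$ otherwise. The problem is

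$$\min_{w}\ f(w):=\sum_i f_i(w_i)\quad\text{s.t.}\quad A_{i|j}w_i+A_{j|i}w_j=0\quad(\{i,j\}\in\mathcal E).\tag{1}$$

A dual vector $z\in\mathbb R^{2d|\mathcal E|}$ has one block $z_{i|j}\in\mathbb R^d$ for each directed edge. Define

$$(A^\top w)_{i|j}=A_{i|j}w_i,\qquad (Pz)_{i|j}=z_{j|i},\qquad z_\pm=\tfrac12(z\pm Pz).$$

The matrix $P$ is symmetric and orthogonal, so $z=z_++z_-$ is an orthogonal decomposition. Let $D$ and $\mathcal L$ be the degree matrix and the Laplacian of $G$, acting blockwise. Since $A_{i|j}A_{j|i}=-I$, we have

$$AA^\top=D,\qquad A(I+P)A^\top=\mathcal L,\qquad \|A\|^2=N_{\max}.\tag{2}$$

We write $\gamma$ for the algebraic connectivity, that is, the smallest positive eigenvalue of $\mathcal L$.

### 2.2 Edge-Consensus Learning

For $\alpha>0$, define

$$w(z)=\operatorname*{argmin}_w\Big\{f(w)+\frac\alpha2\Big\|A^\top w-\frac z\alpha\Big\|^2\Big\},\qquad Tz=P\big(z-2\alpha A^\top w(z)\big).\tag{3}$$

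With exact local minimization, the ECL is the iteration $z\mapsto z+\theta(Tz-z)$. The choice $\theta=1$ is the Peaceman-Rachford splitting, known in this setting as the Primal-Dual Method of Multipliers (PDMM). The choice $\theta=1/2$ is a form of the Alternating Direction Method of Multipliers (ADMM) [11].

### 2.3 Analyses of Operator Splitting Methods

Giselsson and Boyd [5] proved that the splitting operator is a contraction when the dual objective is smooth and strongly convex. The proof in [13] rests on this result. Bastianello et al. [1, Remark 5] had already observed that it does not apply to the operator (3) on general networks, because the dual loses strong convexity. Our counterexamples build on their observation.

Without compression, linear convergence was proved by Shi et al. [12] for decentralized ADMM and by Sherson et al. [11] for the PDMM. Random sparsification is a form of random coordinate updating [3]. For random updates with $\theta<1$, linear convergence is known locally for twice differentiable strongly convex losses [1], and globally if the operator is assumed to be metrically subregular [2]. Jordan et al. [6] proved convergence of the randomized PDMM.

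Our proof of Theorem 3 combines the energy identity of [11] with the usual expectation identity for random coordinate updates [3]. Like [11], it discards the dual directions that never affect the primal iterates. The Lyapunov function behind Theorem 2 is adapted from the Douglas-Rachford envelope of Patrinos et al. [9]. It differs from a multiple of that envelope by a quadratic form in the fixed-point residual.

## 3 Compressed Method

### 3.1 Compression Operator

We keep the class of compression operators of [13].

**Assumption 1 (Compression Operator).** Every realization of the random map $\mathrm{comp}:\mathbb R^d\to\mathbb R^d$ is additive and odd, and there is $\tau\in(0,1]$ such that

$$\mathbb E\|\mathrm{comp}(x)-x\|^2\le(1-\tau)\|x\|^2\qquad(x\in\mathbb R^d).\tag{4}$$

**Example 1.** The sparsifier $\mathrm{rand}_{k\%}$ keeps each coordinate independently with probability $k/100$ and sets the others to zero. It satisfies Assumption 1 with $\tau=k/100$.

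### 3.2 Communication Compressed Edge-Consensus Learning

Starting from a given $z^{(0)}$, the C-ECL [13, Alg. 1] computes

$$w^{(r+1)}=w(z^{(r)}),\qquad z^{(r+1)}=z^{(r)}+\theta\,\mathrm{comp}\big(Tz^{(r)}-z^{(r)}\big).\tag{5}$$

Here $\mathrm{comp}$ acts on each block, with randomness independent of the earlier rounds. Summing over the blocks shows that Eq. (4) also holds for whole dual vectors.

## 4 Convergence Analysis

In this section, we determine where the rate of [13] is valid and state the results that replace it. The proofs are in Secs. C and D.

### 4.1 Assumptions

**Assumption 2.** The function $f$ is $L$-smooth and $\mu$-strongly convex, with $L\ge\mu>0$.

The remaining assumptions of [13] follow from this one and the connectedness of $G$. Let $w^\star$ be the solution of Eq. (1), and let $\bar z$ be any fixed point of $T$. Sec. B shows that one exists. We set

$$\delta=\max\Big(\frac{\alpha N_{\max}-\mu}{\alpha N_{\max}+\mu},\frac{L-\alpha N_{\min}}{L+\alpha N_{\min}}\Big),\qquad m=\frac{\alpha N_{\max}}{\mu+\alpha N_{\max}},\qquad \kappa=\frac{2L}{\alpha\gamma}+\frac{\alpha N_{\max}}{\mu}.$$

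Then $0\le\delta<1$ and $0<m\le(1+\delta)/2$.

### 4.2 Claimed Convergence Rate

**Claim 1 ([13, Theorem 1]).** *Under Assumptions 1 and 2, suppose that $\tau\ge1-(\frac{1-\delta}{1+\delta})^2$ and*

$$\frac{2\delta\sqrt{1-\tau}}{(1-\delta)(1-\sqrt{1-\tau})}<\theta<\frac{2}{(1+\delta)(1+\sqrt{1-\tau})}.\tag{6}$$

*Put $\rho=|1-\theta|+\theta\delta+\sqrt{1-\tau}\,(\theta+|1-\theta|\delta+\delta)$. Then the C-ECL converges linearly, with*

$$\mathbb E\|w^{(r+1)}-w^\star\|\le\frac{\sqrt{N_{\max}}}{\mu+\alpha N_{\min}}\,\rho^r\,\|z^{(0)}-\bar z\|.\tag{7}$$

**Example 2 (Counterexample).** Let $G$ be a triangle, $d=1$, and $f_i(w_i)=\frac12(w_i-\xi_i)^2$ with $\xi=(1,-1,0)$. Then $w^\star=0$ and $\mu=L=1$. Take $\alpha=1/2$, $\theta=1$, no compression ($\tau=1$), and $z^{(0)}=0$.

The hypotheses of Claim 1 hold with $\delta=\rho=0$, so Eq. (7) asserts that $w^{(2)}=0$. However, Eq. (3) gives $w(z)=(\xi+Az)/2$, and hence

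$$w^{(1)}=\frac\xi2,\qquad z^{(1)}_{i|j}=A_{i|j}\frac{\xi_j}2,\qquad w^{(2)}_i=\frac12\Big(\xi_i+\sum_{j\ne i}\frac{\xi_j}2\Big)=\frac{\xi_i}4.$$

Thus $w^{(2)}\neq0$.

The error lies in [13, Lemma 2], whose proof uses $\|Az\|^2\ge N_{\min}\|z\|^2$. The kernel of $A$ has dimension $d(2|\mathcal E|-N)$, which is positive whenever $N\ge3$. The claim fails on all of these graphs.

**Theorem 1.** *If $N=2$, then Claim 1 is true. On every connected graph with $N\ge3$, there are quadratic losses, a value of $\alpha$, and a starting point for which its hypotheses hold with $\tau=\theta=1$, but $\|w^{(r+1)}-w^\star\|/\rho^r\to\infty$.*

### 4.3 Corrected Convergence Rates

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\tau>m^2$ and*

$$0<\theta<1-\sqrt{\frac{1-\tau}{1-m^2}}.\tag{8}$$

*Then $\eta:=\theta(1-\theta)(1-m^2)-\frac{\theta(1-\tau)}{1-\theta}$ is positive, and for all $r\ge0$,*

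$$\mathbb E\|w^{(r+1)}-w^\star\|^2\le\frac{2\kappa}{\alpha\mu}\Big(1-\frac{\eta}{1+\kappa}\Big)^r\|z^{(0)}-\bar z\|^2.\tag{9}$$

**Corollary 1.** *The condition $\tau>m^2$ holds in each of the following cases:*

1. *$\delta\ge1/10$ and $\tau$ satisfies the threshold of Claim 1;*
2. *$\tau\in(0,1]$ is arbitrary and $\alpha\le\mu\sqrt\tau/N_{\max}$.*

By Jensen's inequality, Eq. (9) also bounds the mean error considered in Claim 1. By the second case of Corollary 1, every operator in Assumption 1 gives linear convergence for suitable $\alpha$ and $\theta$. When $\delta<1/10$, our threshold on $\tau$ can be more restrictive than the claimed one.

Theorem 2 excludes $\theta=1$, and Sec. 5 shows that this is unavoidable for general compression operators. The experiments of [13] use $\theta=1$ with $\mathrm{rand}_{k\%}$, so we treat that operator separately. Let $\beta$ be the smallest positive eigenvalue of the quadratic form

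$$Q(z)=\|Az\|^2+\tau^2\|Az_-\|^2+\tau(1-\tau)\|z_-\|^2.$$

It depends only on $G$ and $\tau$.

**Theorem 3.** *Under Assumption 2, let $\mathrm{comp}=\mathrm{rand}_{k\%}$ be drawn independently on each directed edge, and put $\tau=k/100$. For all $\tau\in(0,1]$, $\theta\in(0,1]$, $\alpha>0$, and $r\ge0$,*

$$\mathbb E\|w^{(r+1)}-w^\star\|^2\le\frac{N_{\max}}{(\mu+\alpha N_{\min})^2}\Big(1-\frac{\theta^3\tau\alpha\mu\beta}{(L+\alpha N_{\max})^2}\Big)^{\lfloor r/2\rfloor}\|z^{(0)}-\bar z\|^2.\tag{10}$$

## 5 Examples on Rings

In this section, we compare Claim 1 and Theorem 2 with instances that can be solved exactly. The computations are in Sec. D.

**Proposition 1.** *Let $G$ be a ring, $d=2$, and $f(w)=\frac12\|w\|^2$. Each of the following occurs for some starting point and some operator satisfying Assumption 1 with the given $\tau$.*

1. *Let $N=3$, $\alpha=1/2$, and $(\tau,\theta)=(3/4,1)$ or $(1,3/2)$. The hypotheses of Claim 1 hold with $\rho=1/2$, but the error is proportional to $(5/4)^r$.*
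2. *Let $\alpha=1/2$, $\tau=1$, and $\theta\in(0,1]$. The error is proportional to $|1-\theta\gamma/2|^r$.*
3. *Let $\alpha=1/2$ and $\theta>1/(1+\sqrt{1-\tau})$. The iterates diverge for all sufficiently large odd $N$.*
4. *Let $N\ge5$, $\alpha=1/\gamma$, and $\tau=2m-1$. The iterates diverge for every $\theta>0$.*

**Rate:** Part 1 shows that Claim 1 cannot be repaired by changing only its rate. In part 2 we have $\kappa=1+4/\gamma$. Thus, for fixed $\theta<1$, both Eq. (9) and the true error contract by a factor $1-\Theta(\gamma)$ as $N\to\infty$.

**Parameter Range:** Part 3 shows that no theorem covering all graphs and all operators in Assumption 1 can allow $\theta=1$ for a fixed $\tau<1$. Theorem 2 tolerates a compression error $1-\tau<(1+m)(1-m)$, while part 4 diverges at $1-\tau=2(1-m)$. In that example $m\to1$ as $N\to\infty$, so the ratio of the two quantities tends to one.

## 6 Conclusion

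In this work, we showed that the convergence theorem stated for the C-ECL holds only for two nodes. We replaced it with a linear convergence theorem for all connected graphs, proved with one Lyapunov function. For independent random sparsification, we obtained linear convergence at every compression level and for every $\theta\in(0,1]$. We have not determined the exact set of convergent pairs $(\tau,\theta)$ for general compression operators.

## A Preliminary

In this section, we list the textbook facts used below.

Let $f$ be $L$-smooth and $\mu$-strongly convex. For $x=w'-w$ and $g=\nabla f(w')-\nabla f(w)$, we have [7, Sec. 2.1]

$$\mu\|x\|^2\le\langle g,x\rangle,\qquad \|g\|^2\le L\langle g,x\rangle,\tag{11}$$

$$\|g\|^2+\mu L\|x\|^2\le(\mu+L)\langle g,x\rangle.\tag{12}$$

If a function $M$ has an $m$-Lipschitz gradient, then [7, Lemma 1.2.3] gives

$$M\big(z-\tfrac1m\nabla M(z)\big)\le M(z)-\tfrac1{2m}\|\nabla M(z)\|^2.\tag{13}$$

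Finally, if $\phi$ is finite and strongly convex, then $y\mapsto\max_w\{\langle y,w\rangle-\phi(w)\}$ is convex and differentiable, and its gradient is the maximizer [10, Theorems 23.5 and 25.1].

## B Reformulation of Update Formulas

In this section, we express the update through its residual and move the solution to the origin.

### B.1 Residual and Fixed Points

To each $z$ we associate

$$w=w(z),\qquad a=\alpha A^\top w,\qquad \lambda=z-a,\qquad s=\tfrac12(z-Tz).$$

Primes denote the same quantities at a point $z'$. By Eq. (3), the point $w$ is characterized by

$$\nabla f(w)+\alpha Dw=Az,\quad\text{that is,}\quad \nabla f(w)=A\lambda.\tag{14}$$

The definition of $T$ gives

$$s=z_-+Pa=\lambda_-+a_+,\qquad \|s\|^2=\|\lambda_-\|^2+\|a_+\|^2.\tag{15}$$

The Lagrange conditions for Eq. (1) are $(A^\top w)_+=0$ and $\nabla f(w)=A\lambda$ for some $\lambda$ with $\lambda_-=0$. Hence $s=0$ implies $w=w^\star$. Conversely, if $\lambda^\star$ is such a multiplier for $w^\star$, then $z=\lambda^\star+\alpha A^\top w^\star$ has $w=w^\star$ and $s=0$. Therefore fixed points exist, and each of them satisfies $w(\bar z)=w^\star$.

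### B.2 Normalization

Replace $z$ by $z-\bar z$, $w$ by $w-w^\star$, and $f$ by

$$x\mapsto f(w^\star+x)-f(w^\star)-\langle\nabla f(w^\star),x\rangle.$$

This preserves Eq. (14), the residual $s$, the update (5), and the constants $\mu$ and $L$. From now on, we may thus assume

$$\bar z=0,\qquad w^\star=0,\qquad f(0)=0,\qquad\nabla f(0)=0.$$

By Eqs. (11) and (14), we then have

$$(\mu+\alpha N_{\min})\|w\|\le\|Az\|\le(L+\alpha N_{\max})\|w\|.\tag{16}$$

## C Convergence Analysis of C-ECL

In the one-round estimates below, expectations are conditional on the current point $z$.

### C.1 General Compression Operators

Define

$$M(z)=\alpha\max_x\Big\{\langle Az,x\rangle-f(x)-\frac\alpha2\|A^\top x\|^2\Big\},\qquad E(z)=M(z)-\tfrac12\|z_-\|^2.$$

The maximizer is $w(z)$, so $M$ is convex with $\nabla M(z)=a$. Moreover, $M\ge0=M(0)$. Our Lyapunov function is

$$V(z)=\|s\|^2+(1-m)E(z).$$

**Lemma 1.** *Let $z'=z+h$ and $b=a'-a$. Then $\|b\|^2\le m\langle b,h\rangle$. Equivalently, $\|2b-mh\|\le m\|h\|$.*

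*Proof.* By Eqs. (14), (11), and (2),

$$\langle b,h\rangle-\|b\|^2=\langle b,\lambda'-\lambda\rangle=\alpha\langle w'-w,\nabla f(w')-\nabla f(w)\rangle\ge\alpha\mu\|w'-w\|^2\ge\frac{\mu}{\alpha N_{\max}}\|b\|^2.$$

This is the first inequality. Squaring the second shows that the two are equivalent. ∎

**Lemma 2.** *For every $z$, we have $\alpha\mu\|w\|^2\le\langle a,\lambda\rangle\le\kappa\|s\|^2$.*

*Proof.* Put $g=\nabla f(w)=A\lambda$ and $J=\langle g,w\rangle=\langle a,\lambda\rangle/\alpha$. By Eq. (11), $\mu\|w\|^2\le J$ and $\|g\|^2\le LJ$. The former is the left inequality.

Let $\hat w$ be the orthogonal projection of $w$ onto $\ker\mathcal L$. By Eq. (2), we have $(A^\top\hat w)_+=0$, $\|A^\top\hat w\|^2\le N_{\max}\|w\|^2$, and

$$\|a_+\|^2=\frac{\alpha^2}2\langle w,\mathcal Lw\rangle\ge\frac{\alpha^2\gamma}2\|w-\hat w\|^2.$$

The Cauchy-Schwarz inequality and Eq. (15) now give

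$$J=\langle g,w-\hat w\rangle+\langle\lambda_-,A^\top\hat w\rangle\le\sqrt J\Big(\sqrt{\tfrac{2L}{\alpha^2\gamma}}\,\|a_+\|+\sqrt{\tfrac{N_{\max}}\mu}\,\|\lambda_-\|\Big)\le\sqrt{\frac{J\kappa}{\alpha}}\,\|s\|.$$

Hence $\alpha J\le\kappa\|s\|^2$. ∎

**Lemma 3.** *For every $z$, we have $\frac12\|s\|^2\le V(z)\le(1+\kappa)\|s\|^2$ and $V(z)\le\|z\|^2$.*

*Proof.* By Lemma 1, $\nabla M$ is $m$-Lipschitz. Since $M\ge0$, Eq. (13) gives $\|a\|^2\le2mM(z)$. By convexity of the squared norm,

$$\|z_-\|^2=\|a_-+\lambda_-\|^2\le\frac{\|a_-\|^2}m+\frac{\|\lambda_-\|^2}{1-m}\le2M(z)+\frac{\|s\|^2}{1-m}.$$

This is the lower bound.

Convexity of $M$ gives $E(z)\le M(z)\le\langle a,z\rangle$. Lemma 1 for the points $0$ and $z$ gives $\|a\|^2\le m\langle a,z\rangle$. Thus $(1-m)E(z)\le\langle a,z\rangle-\|a\|^2=\langle a,\lambda\rangle$, and

$$V(z)\le\|s\|^2+\langle a,\lambda\rangle.$$

By Lemma 2, the right side is at most $(1+\kappa)\|s\|^2$. Since $\langle a,\lambda\rangle\ge0$, it is also at most $\|\lambda\|^2+\|a\|^2+2\langle a,\lambda\rangle=\|z\|^2$. ∎

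**Lemma 4.** *For every $z$ and $h$, the vector $t=s+h/2$ satisfies*

$$V(z+h)-V(z)\le\langle t,h\rangle+m\|t\|\|h\|.$$

*Proof.* Put $z'=z+h$ and $b=a'-a$. We have $s=t-h/2$, and Eq. (15) gives $s'=s+h_-+Pb=t+P(b-h/2)$. Therefore

$$\|s'\|^2-\|s\|^2=\langle t,h\rangle+\langle Pt,2b-h\rangle+\|b\|^2-\langle b,h\rangle.$$

Convexity gives $M(z')-M(z)\le\langle a+b,h\rangle$. Using $Ps=a-z_-$ and $\langle Ph,h\rangle\ge-\|h_-\|^2$, we get

$$E(z')-E(z)\le\langle Ps,h\rangle-\tfrac12\|h_-\|^2+\langle b,h\rangle\le\langle Pt,h\rangle+\langle b,h\rangle.$$

Adding $1-m$ times this inequality to the preceding identity yields

$$V(z')-V(z)\le\langle t,h\rangle+\langle Pt,2b-mh\rangle+\big(\|b\|^2-m\langle b,h\rangle\big).$$

By Lemma 1, the second term is at most $m\|t\|\|h\|$ and the third is nonpositive. ∎

**Proof of Theorem 2.** Write the step in Eq. (5) as $h=\theta\,\mathrm{comp}(-2s)=-2\theta p$. By Eq. (4), $\mathbb E\|p-s\|^2\le(1-\tau)\|s\|^2$. Define $q$ by $s=\theta p+(1-\theta)q$. Then $t=(1-\theta)q$, and Lemma 4 reads

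$$V(z')-V(z)\le-\theta(1-\theta)\Big(\|p\|^2+\|q\|^2-2m\|p\|\|q\|-\|p-q\|^2\Big).$$

Completing the square in either norm, and using that $s$ is a convex combination of $p$ and $q$, we have

$$\|p\|^2+\|q\|^2-2m\|p\|\|q\|\ge(1-m^2)\max(\|p\|,\|q\|)^2\ge(1-m^2)\|s\|^2.$$

Also, $p-q=(p-s)/(1-\theta)$. Taking expectations gives $\mathbb EV(z')\le V(z)-\eta\|s\|^2$, and $\eta>0$ by Eq. (8). Lemma 3 then gives

$$\mathbb EV(z')\le\Big(1-\frac\eta{1+\kappa}\Big)V(z).$$

Iterating proves Eq. (9), because Lemmas 2 and 3 give $\|w\|^2\le\frac{2\kappa}{\alpha\mu}V(z)$ and $V(z^{(0)})\le\|z^{(0)}\|^2$. ∎

**Proof of Corollary 1.** The threshold of Claim 1 equals $4\delta/(1+\delta)^2$, and $m^2\le(1+\delta)^2/4$. The concave function $16\delta-(1+\delta)^4$ is positive at $1/10$ and zero at $1$, so it is positive on $[1/10,1)$. This proves the first case. In the second case, $m<\alpha N_{\max}/\mu\le\sqrt\tau$. ∎

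### C.2 Random Sparsification

Here the update is $z'=z-2\theta Cs$, where $C$ is diagonal with independent Bernoulli($\tau$) entries. The columns of $A$ are unit vectors, so

$$Q(z)=\|Az\|^2+\mathbb E\|ACz_-\|^2.\tag{17}$$

Let $K$ be the subspace on which $Q$ vanishes, and put $H(z)=\operatorname{dist}(z,K)^2$. Then $Q\ge\beta H$ and $K\subseteq\ker A$.

**Lemma 5.** *For $\theta\in(0,1]$, we have $\mathbb EH(z')\le H(z)-4\theta\tau\alpha\mu\|w\|^2$.*

*Proof.* By Eq. (15), $\langle z,s\rangle=\langle\lambda+a,\lambda_-+a_+\rangle=\|s\|^2+\langle a,\lambda\rangle$. Together with Lemma 2, this gives

$$\mathbb E\|z'\|^2=\|z\|^2-4\theta\tau\langle z,s\rangle+4\theta^2\tau\|s\|^2\le\|z\|^2-4\theta\tau\alpha\mu\|w\|^2.$$

Since $H(z')\le\|z'\|^2$, the lemma follows when $z\perp K$.

Now add $u\in K$ to $z$. Since $Au=0$, this leaves $w$ unchanged and adds $u-2\theta Cu_-$ to $z'$. That vector lies in $K$: if $\tau<1$ then $u_-=0$, and if $\tau=1$ then $C=I$ and $u_-\in K$. Hence neither side of the asserted inequality changes. ∎

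**Proof of Theorem 3.** Put $B=L+\alpha N_{\max}$. By Eq. (15),

$$2\theta ACz_-=Az-Az'-2\theta ACPa.$$

By Eq. (16) and $\|ACPa\|\le\alpha N_{\max}\|w\|$, the right side has norm at most $B(3\|w\|+\|w'\|)$. Its squared norm is thus at most $10B^2(\|w\|^2+\|w'\|^2)$. By Eq. (17),

$$\beta H(z)\le Q(z)\le\frac{4B^2}{\theta^2}\big(\|w\|^2+\mathbb E\|w'\|^2\big).$$

Applying Lemma 5 in two consecutive rounds gives

$$\mathbb EH(z^{(r+2)})\le\Big(1-\frac{\theta^3\tau\alpha\mu\beta}{B^2}\Big)\mathbb EH(z^{(r)}).$$

The factor is nonnegative, because this holds for every starting point and $H$ is nonnegative and not identically zero. Lemma 5 also shows that $\mathbb EH(z^{(r)})$ is nonincreasing, which handles odd $r$. Finally, $H(z^{(0)})\le\|z^{(0)}\|^2$ and $\|Az\|^2\le N_{\max}H(z)$, so Eq. (16) gives Eq. (10). ∎

## D Validity of the Claimed Rate

### D.1 Two Nodes

**Proof of Theorem 1 for $N=2$.** We first verify directly the contraction estimate of [5]. The matrix $A$ is now orthogonal. With $g=\nabla f(w)$, Eq. (14) gives $\|z\|=\|g+\alpha w\|$ and $\|Tz\|=\|g-\alpha w\|$.

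The definition of $\delta$ implies $\mu\ge\alpha\frac{1-\delta}{1+\delta}$ and $L\le\alpha\frac{1+\delta}{1-\delta}$. Applying Eq. (12) with these two constants, we get

$$(1-\delta^2)\big(\|g\|^2+\alpha^2\|w\|^2\big)\le2\alpha(1+\delta^2)\langle g,w\rangle.$$

This is exactly $\|Tz\|\le\delta\|z\|$. Put $\sigma=\sqrt{1-\tau}$. By Eq. (4), Jensen's inequality, and $\theta\le|1-\theta|+1$,

$$\mathbb E\|z'\|\le\|(1-\theta)z+\theta Tz\|+\theta\sigma\|Tz-z\|\le\big(|1-\theta|+\theta\delta+\theta\sigma(1+\delta)\big)\|z\|\le\rho\|z\|.$$

Iterating and using Eq. (16) gives Eq. (7).

For $\theta\le1$ we have $\rho=1+2\delta\sigma-\theta(1-\delta)(1-\sigma)$, and for $\theta\ge1$ we have $\rho=\theta(1+\delta)(1+\sigma)-1$. In both cases, Eq. (6) gives $\rho<1$. ∎

### D.2 Three or More Nodes

Take $f(w)=\frac12\|w\|^2$, so that $\mu=L=1$ and $w^\star=0$. We use real scalars if $d=1$ and identify $\mathbb R^2$ with $\mathbb C$ if $d=2$. For a scalar $\zeta$ with $|1-\zeta|<1$, the map $\mathrm{comp}(x)=\zeta x$ satisfies Assumption 1 with $\tau=1-|1-\zeta|^2$.

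**Lemma 6.** *Suppose that a scalar $\nu\ne\pm1$ and a vector $x\ne0$ satisfy*

$$\alpha\big[(1-\nu)^2D+2\nu\mathcal L\big]x=(1-\nu^2)x.\tag{18}$$

*Then, for some $z^{(0)}$, the C-ECL with this operator gives $w^{(r+1)}=\big(1-\theta\zeta(1-\nu)\big)^rx$.*

*Proof.* Put $a=\alpha A^\top x$ and $z=\frac{2a_+}{1-\nu}+\frac{2a_-}{1+\nu}$. By Eqs. (2) and (18),

$$Az=\frac{\alpha\mathcal Lx}{1-\nu}+\frac{\alpha(2D-\mathcal L)x}{1+\nu}=\frac{\alpha[2\nu\mathcal L+2(1-\nu)D]x}{1-\nu^2}=x+\alpha Dx.$$

Thus $w(z)=x$ by Eq. (14), and $Tz=P(z-2a)=\nu z$. Both $w(\cdot)$ and $T$ are linear over the chosen scalars, so we may take $z^{(0)}=z$. ∎

**Proof of Theorem 1 for $N\ge3$.** Take $d=1$ and $\zeta=\theta=1$. For every $\alpha$, the hypotheses of Claim 1 hold with $\rho=\delta$.

Take the indicator vector of a node of minimum degree and subtract its mean. Its Rayleigh quotient gives Fiedler's bound [4],

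$$\gamma\le\frac N{N-1}N_{\min}<2N_{\min}.$$

For $\nu\in(0,1)$, let $\gamma_\nu>0$ be the second smallest eigenvalue of $(1-\nu)^2D+2\nu\mathcal L$, with eigenvector $x$. Then Eq. (18) holds with $\alpha=(1-\nu^2)/\gamma_\nu$.

As $\nu\uparrow1$, we have $\gamma_\nu\to2\gamma$, and so $\alpha/(1-\nu)\to1/\gamma$. In particular $\alpha\to0$, and eventually $\delta=\frac{1-\alpha N_{\min}}{1+\alpha N_{\min}}$. Therefore

$$\frac{1-\delta}{1-\nu}\to\frac{2N_{\min}}\gamma>1.$$

For $\nu$ close to $1$, it follows that $0<\rho=\delta<\nu$. Lemma 6 gives $\|w^{(r+1)}\|=\nu^r\|x\|$, so $\|w^{(r+1)}\|/\rho^r\to\infty$. ∎

**Proof of Proposition 1.** On a ring, $D=2I$ and $m=2\alpha/(1+2\alpha)$. The eigenvalues of $\mathcal L$ are $2(1-c)$, where $c=\cos(2\pi j/N)$ for an integer $j$. For a corresponding eigenvector, Eq. (18) becomes

$$\nu^2-2mc\nu+2m-1=0.$$

If $\alpha=1/2$, then $m=1/2$, $\delta=0$, and $\nu=c$ is a root. In each part, we evaluate the factor $1-\theta\zeta(1-\nu)$ of Lemma 6.

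1. Take $\nu=c=-1/2$, with $\zeta=3/2$ in the first case and $\zeta=1$ in the second. The intervals (6) are $(0,4/3)$ and $(0,2)$. In both cases $\rho=1/2$ and $\theta\zeta=3/2$, so the factor is $-5/4$.

2. Take $\zeta=1$ and $\nu=c=\cos(2\pi/N)=1-\gamma/2$. The factor is $1-\theta\gamma/2$.

3. Take $\zeta=1+\sqrt{1-\tau}$ and $\nu=c=-\cos(\pi/N)$. As $N\to\infty$, the factor tends to $1-2\theta\zeta<-1$.

4. Take $c=\cos(2\pi/N)\in(0,1)$. Then $m=1/(2-c)$ and $\tau=2m-1=mc\in(0,1)$, so $\nu=\tau+\mathrm i\sqrt{\tau(1-\tau)}$ is a root. Let $\zeta$ be its complex conjugate. Then $|1-\zeta|^2=1-\tau$, and the factor is $1+\mathrm i\theta\sqrt{\tau(1-\tau)}$, whose modulus exceeds $1$. ∎
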